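\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bA}{\mathbf A}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}

\title{The size of semidefinite relaxations\\ for tensor principal component analysis}
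\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a semidefinite program must be in order to bound a random cubic form
on the unit sphere in $\R^n$. For iid standard Gaussian coefficients, Hopkins, Shi, and
Steurer showed that degree-$4$ sum-of-squares certifies the bound $\tilde O(n^{3/4})$,
whereas tensor unfolding certifies only $O(n)$. Their program has a matrix variable of order
$n^2$, hence $n^4$ entries for an input of length $n^3$. Counting dimensions leaves room
for a matrix of order $n^{3/2}$.

We show that for $n^{3/2}\lesssim N\le n^2$, the best bound certified by \emph{any}
semidefinite relaxation with a matrix variable of order $N$ is
\[
  \tilde\Theta\bigl(\max\{\,n^{5/2}/N,\ n^{5/4}/N^{1/4}\,\}\bigr).
\]
In particular, up to logarithmic factors, degree-$4$ sum-of-squares is the smallest relaxation
that reaches $n^{3/4}$. The exponent changes slope at $N=n^{5/3}$, where the bound is
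$n^{5/6}$. A new family of relaxations attains the whole curve and solves tensor PCA above it.

The two terms come from separate lower bounds, in terms of the number of constraints and the
order of the largest block. Both remain meaningful for programs of subexponential size. The first
implies that no polynomial-size eigenvalue bound that is linear in the input beats unfolding by
more than logarithmic factors. All results extend to every odd order.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A convex relaxation of a statistical estimation problem produces an estimate together with a proof
that no other candidate fits the data much better. Relaxations that give good proofs tend to be large.
Lower bounds usually ask which guarantees are out of reach for all relaxations of polynomial size
in some family. When a guarantee is within reach, one also wants to know \emph{which} polynomial
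is needed. We answer this question for the spiked tensor model of Montanari and Richard
\cite{MR14}.

\begin{problem}[Tensor PCA]\label{prob:tpca}
The input is an order-$k$ tensor $\bT=\tau\cdot v^{\otimes k}+\bA$, where $v\in\R^n$ is an unknown
unit vector, $\tau\ge0$, and $\bA$ has independent $\mathcal N(0,1)$ entries. The task is to estimate $v$.
\end{problem}

The maximum likelihood estimator maximizes $\bT(x)=\ip{\bT,x^{\otimes k}}$ over unit vectors.
The maximum of the noise $\bA(x)$ is $\Theta(\sqrt n)$ with high probability, but efficient
relaxations assign it a larger value. If that value is $\lambda$, then $\tau\approx\lambda$ is the
natural threshold for the relaxation to certify a good estimate.

Let $k=3$. The largest singular value of the $n^2\times n$ unfolding of $\bA$ is $\Theta(n)$.
Hopkins, Shi, and Steurer \cite{HSS15} proved that the degree-$4$ sum-of-squares (SoS) relaxation has
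value $\tilde\Theta(n^{3/4})$. They also gave two faster algorithms for $\tau\ge\tilde\Omega(n^{3/4})$.
One recovers $v$ in nearly linear time $\tilde O(n^3)$ but gives no certificate. The other
certifies, and like SoS it works with an $n^2\times n^2$ matrix. The same extra factor of $n$ over the
input length appears in their results for every odd $k$, and for no even $k$.
We show that no semidefinite relaxation avoids this factor, and we determine what can be
certified at each smaller size.

\subsection{Results}

A \emph{relaxation} is a semidefinite program whose feasible region is fixed in advance, whose
objective depends linearly on $\bT$, and in which every unit vector is represented by a feasible point
(Definition~\ref{def:relax}). Its \emph{size} is the order of its matrix variable, and
$\val(\bT)$ is its optimal value. We assume no symmetry, and the variables need not stand for
polynomials in $x$.

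\paragraph{The trade-off between size and value.}

\begin{theorem}\label{thm:main3}
Let $k=3$ and $64n^{3/2}\le N\le n^2$, and put $\Phi=\max\{n^{5/2}/N,\ n^{5/4}/N^{1/4}\}$.
\begin{enumerate}
\item Every relaxation of size at most $N$ has $\val(\bA)\ge\Omega(\Phi/\log^{5/2}n)$ with high
probability.
\item An explicit relaxation of size at most $N$ has $\val(\bA)\le O(\Phi\sqrt{\log n})$ with high
probability. If $\tau\ge\Phi\sqrt{\log n}/\varepsilon$, then with high probability its optimal
solution on $\bT$ rounds to a unit vector $u$ with $\ip{u,v}^2\ge1-O(\varepsilon)$.
\end{enumerate}
\end{theorem}

On a logarithmic scale the curve consists of two line segments, with the following endpoints.
\[
\begin{array}{l|ccc}
\text{size} & n^{3/2} & n^{5/3} & n^2\\ \hline
\text{best certified bound} & n & n^{5/6} & n^{3/4}
\end{array}
\]
No relaxation has size $o(n^{3/2})$. At the other end, matching the bound
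$O(n^{3/4}\log^{1/4}n)$ of \cite{HSS15} requires size $\Omega(n^2/\log^{11}n)$.

\paragraph{Small blocks.}
A common way to make a semidefinite program cheaper is to replace its large matrix by many small ones.
Here this fails even with subexponentially many blocks.

\begin{theorem}\label{thm:block3}
Let $k=3$ and $b\ge n$. A relaxation of size $N$ whose blocks have order at most $b$ satisfies, with
high probability,
\[
\val(\bA)\ge\Omega\bigl(n^{5/4}\,b^{-1/4}/\log^{5/2}N\bigr).
\]
In particular, to certify $\tilde O(n^{3/4})$ with blocks of order $n^{2-\delta}$ one needs
$\exp(n^{\Omega(\delta)})$ blocks.
\end{theorem}

\paragraph{Few constraints.}
Another way is to keep a large matrix and drop linear constraints. Degree-$4$ SoS has $\Theta(n^4)$
constraints, and an eigenvalue computation has one.

\begin{theorem}\label{thm:con3}
Let $k=3$. A relaxation of size $N$ with $m$ constraints satisfies, with high probability,
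\[
\val(\bA)\ge\Omega\Bigl(\frac{n}{\sqrt{1+m/n^3}\,\log^2N}\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:eig}
Let $C$ be a linear map from $3$-tensors to symmetric $N\times N$ matrices such that
$\lambda_{\max}(C(\bT))\ge\max_{\|x\|=1}\bT(x)$ for all $\bT$. Then
$\lambda_{\max}(C(\bA))\ge\Omega(n/\log^2N)$ with high probability.
\end{corollary}

Thus the barrier at $n$ that \cite{HSS15} observed for unfoldings holds for every eigenvalue bound of
polynomial size that is linear in the input. Their certificate $\sum_iA_i\otimes A_i$, built from the
slices of $\bA$, is quadratic in the input. A linear certificate of the same quality needs dimension
$\exp(n^{\Omega(1)})$.

\paragraph{Higher-order tensors.}
For even $k$, the square unfolding has the least possible size $\Theta(n^{k/2})$ and already
certifies $O(n^{k/4})$. For odd $k$ we have the following, which contains Theorem~\ref{thm:main3}.

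\begin{theorem}\label{thm:main}
Let $k\ge3$ be odd and $64n^{k/2}\le N\le n^{(k+1)/2}$. Put
\[
\eta=n^{(k+1)/2}/N,\qquad \Phi=n^{k/4}\max\{\eta^{1/4},\ \eta\,n^{-1/4}\}.
\]
Then both parts of Theorem~\ref{thm:main3} hold, with $\log^{k/2+1}n$ in place of $\log^{5/2}n$.
\end{theorem}

So the matrix variable of a relaxation that certifies $\tilde O(n^{k/4})$ has
$\tilde\Omega(n^{k+1})$ entries. This is the input length to the power $1+1/k$, the exponent of the
certifying algorithm in \cite{HSS15}.

All our lower bounds persist in the presence of a spike weaker than the bound. They are statements about
integrality gaps. They do not bound the running time of algorithms that handle a program implicitly,
and they are consistent with recovery without a certificate in linear time \cite{HSSS16}.

\subsection{Techniques}

We describe the case $k=3$.

\paragraph{Relaxations.}
Write $x$ as an $(n/t)\times t$ matrix. Doing this in two modes turns $\bA$ into a list of $t^2n$ square
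slices of order $n/t$. We apply the Cauchy--Schwarz certificate of \cite{HSS15} to these smaller slices.
The test vectors now have rank $t$. This costs a factor $t^2$ in the mean of the certificate, but
only a factor $t$ in its fluctuation. The two costs are the two terms of $\Phi$.

\paragraph{Lower bounds.}
Let $Q(x)\succeq0$ be the feasible point that represents $x$. Every affine combination of these points
satisfies the linear constraints, whatever they are. We use weights that are linear in the noise to make
the objective large, and add weights that are quadratic in the noise to restore positivity.
The square of the linear weight would be a natural correction, but it fluctuates too much.
We keep only its Fourier components of degree at least $4$. The discarded part is harmless, and
the fluctuation of the remaining part within a block is limited by the order of that block.
This gives Theorem~\ref{thm:block3}. The corrected matrix can have very large positive eigenvalues,
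so we need a one-sided concentration inequality (Lemma~\ref{lem:onesided}).

For Theorem~\ref{thm:con3} we study dual certificates. In any split of three tensor modes into two groups,
one group has at most one mode. This lets us write the degree-$3$ Fourier coefficients of $Q$ as
$D_\alpha+D_\alpha^\top$, where $\sum_\alpha D_\alpha^\top D_\alpha$ is $\tilde O(n)$ in a weighted sense.
A certificate for a bound well below $n$ must then correlate strongly with a particular quadratic
function of the noise. All certificates lie in one space of dimension $m+n^3$, and this limits the
correlation.

\subsection{Related Work}

Lower bounds for tensor PCA in the SoS hierarchy were extended beyond degree $4$ in
\cite{BGL17,HKPRSS17,PR20}. On the algorithmic side, \cite{BLNvH24} removed the logarithm from the
bound of \cite{HSS15}, and \cite{WAM19,KX25} quantified the gain from higher levels of the Kikuchi hierarchy.
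These works concern specific hierarchies and how far below $n^{k/4}$ they can go. We know of no earlier
bound, beyond the dimension count, on the size of a general semidefinite relaxation that reaches $n^{k/4}$.

Our model is the usual one for extended formulations. Superpolynomial and exponential lower bounds
in this model are known for constraint satisfaction \cite{LRS15,KL26}.
The closest results to ours concern Gaussian objectives. Fawzi \cite{Faw21} treated linear relaxations of
quadratic forms on the sphere, Song and Parrilo \cite{SP21} extended his bound to small semidefinite
blocks, and Ghosh \cite{Gho26} treated linear relaxations for forms of even degree.
Like these papers we apply hypercontractivity to slack functions, and like Ghosh we
perturb a base distribution by a signed weight.

The quadratic correction is modeled on the symmetrized Schur complement of \cite{HSS15}, and resembles
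the second term of a pseudo-calibration \cite{BHKKMP16}. The Cauchy--Schwarz step for odd order comes from
the refutation of random formulas \cite{FGK05}. The rearrangement $W^\sharp$ in Section~\ref{sec:upper} is
known as realignment \cite{CW03}. Lemma~\ref{lem:onesided} is proved by a Herbst-type
argument with a Stroock--Varopoulos inequality, in the spirit of \cite{HT21}.

\section{Preliminaries}

\subsection{Notation}

From now on $k=2r+1\ge3$ is fixed and $n$ is large. The notations $O$, $\Omega$, and $\lesssim$ hide
constants that depend only on $k$, and tildes hide powers of $\log n$. ``With high probability'' means with
probability $1-O(n^{-10})$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius
norm, and $\ip{\cdot,\cdot}$ is the entrywise inner product.

\subsection{Semidefinite Relaxations}

\begin{definition}\label{def:relax}
A \emph{relaxation} of size $N$ with $m$ constraints is a program
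\[
\val(\bT)=\sup\bigl\{\ip{C(\bT),Q}\ :\ Q\succeq0,\ \ip{Y_i,Q}=c_i\text{ for }1\le i\le m\bigr\}
\]
over symmetric $N\times N$ matrices, where $C$ is linear and $Y_i,c_i$ do not depend on $\bT$.
We require that for each unit vector $x$ some feasible $Q(x)$ satisfies $\ip{C(\bT),Q(x)}=\bT(x)$ for all
$\bT$. The relaxation has \emph{blocks of order at most $b$} if all $C(\bT)$ and $Y_i$ are block diagonal
for one partition of $[N]$ into parts of size at most $b$.
\end{definition}

We may take each $Q(x)$ to be block diagonal, by erasing its other entries. Inequalities and constant
terms are expressed with blocks of order one. The tensors $x^{\otimes k}$ are linear images of the
$Q(x)$ and span a space of dimension $\binom{n+k-1}{k}$, so $N\ge\Omega(n^{k/2})$ always.

When only the size is restricted, linearity of $C$ costs nothing. Indeed, we may confine $Q$ to the affine
hull of the $Q(x)$, where the objective is automatically linear in $\bT$.

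\subsection{Two Standard Inequalities}

\begin{fact}[Hypercontractivity, {\cite[Chapter 9]{OD14}}]\label{fact:hyper}
Let $f$ be a real function on the Boolean cube, $p\ge2$, and $p'=p/(p-1)$. Then
$\sum_{|S|=j}\hat f(S)^2\le(p-1)^j\|f\|_{p'}^2$.
\end{fact}

We combine this with the interpolation bound
\begin{equation}\label{eq:interp}
\|f\|_{p'}\le\|f\|_1^{1-1/p}\|f\|_\infty^{1/p}.
\end{equation}

Let $K_\alpha$ be matrices indexed by tuples $\alpha=(\alpha_1,\dots,\alpha_j)$. Each $J\subseteq[j]$ gives
a \emph{flattening}: the block matrix with $K_\alpha$ in block row $\alpha_J$ and block column
$\alpha_{[j]\setminus J}$.

\begin{fact}[Iterated matrix Khintchine inequality, \cite{HP93,BLNvH24}]\label{fact:nck}
Let $\xi_1,\dots,\xi_j$ be independent vectors of iid uniform signs or standard Gaussians. Suppose
every flattening has norm at most $\sigma$ and has at most $D\ge3$ rows and columns. Then for $p\ge\log D$,
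\[
\Bigl(\E\Bigl\|\sum_\alpha\xi_1(\alpha_1)\cdots\xi_j(\alpha_j)K_\alpha\Bigr\|^p\Bigr)^{1/p}
\le O_j(p^{j/2})\,\sigma .
\]
\end{fact}

In this form, the case $j=1$ is the tail bound \cite[Theorem 1.5]{Tro12}, integrated. The general case
follows by applying it to one vector $\xi_i$ at a time.

\section{Small Relaxations via Reshaping}\label{sec:upper}

Fix an integer $1\le t\le n^{1/4}$ and let $s=\lceil n/t\rceil$. Pad the first two modes of $\bT$ with
zeros to length $st$, and index each of them by $[s]\times[t]$. Define the matrix $T$ by
\[
T[(i,j,e),(a,a',f)]=\bT_{(i,a),(j,a'),e,f},
\]
where $i,j\in[s]$, $a,a'\in[t]$, $e\in[n]^{r-1}$, and $f\in[n]^r$. Define $A$ from $\bA$ in the same way.
These matrices have $N_1=s^2n^{r-1}$ rows and $N_2=t^2n^r\le N_1$ columns.
For an $N_1\times N_1$ matrix $W$, let
\[
W^\sharp[(i,i',e),(j,j',e')]=W[(i,j,e),(i',j',e')].
\]

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
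\begin{center}\textbf{Tensor PCA with a Reshaped Relaxation}\end{center}
\textbf{Input:} An order-$k$ tensor $\bT$ and the parameter $t$.\\
\textbf{Goal:} Bound $\max_{\|x\|=1}\bT(x)$ from above and estimate the signal.
\begin{algo}\label{alg:reshape}
Maximize $\ip{T,S}$ subject to
\[
\begin{pmatrix}W&S\\S^\top&Z\end{pmatrix}\succeq0,\qquad W\preceq\Id,\qquad W^\sharp\succeq0,
\]
\[
\Tr Z=1,\qquad \Tr W=t^2,\qquad \Tr W^\sharp=t .
\]
Read an optimal $S$ as an order-$k$ tensor, delete the padding, and unfold it to an $n\times n^{k-1}$ matrix
$S'$. Output the optimal value and a top left singular vector $u$ of $S'$.
\end{algo}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
The program in Algorithm~\ref{alg:reshape} is a relaxation of size at most $16n^{r+1}/t^2$. There is
\[
\lambda=O\bigl(t^2n^{r/2}+n^{k/4}\sqrt{t\log n}\bigr)
\]
such that, with high probability, $\val(\bT)\le\tau+\lambda$ and (if $\tau>0$)
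$\ip{u,v}^2\ge1-8\lambda/\tau$.
\end{theorem}

The analysis needs one random matrix estimate, which we prove in Appendix~\ref{app:realign}.

\begin{lemma}\label{lem:realign}
With high probability, $\|(AA^\top-\E AA^\top)^\sharp\|\le O(n^{k/2}\log n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The three semidefinite blocks have total order $3N_1+N_2\le4N_1\le16n^{r+1}/t^2$.

Given a unit vector $x$, pad it and write it as an $s\times t$ matrix $UR$, where $U$ has $t$ orthonormal
columns and $\|R\|_F=1$. Put
\[
L=U\otimes U\otimes x^{\otimes(r-1)},\qquad K=R\otimes R\otimes(x^{\otimes r})^\top,
\]
and take $W=LL^\top$, $S=LK$, and $Z=K^\top K$. Then $S$ is the matrix of $x^{\otimes k}$, $W$ is a projector
of rank $t^2$, and $\Tr Z=1$. Also $W^\sharp=yy^\top$ for
$y=\mathrm{vec}(UU^\top)\otimes x^{\otimes(r-1)}$, and $\|y\|^2=t$. So the program is a relaxation.

Every feasible point can be written as $W=LL^\top$, $S=LK$, $Z=K^\top K$ for some matrices with
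$\|L\|\le1$ and $\|K\|_F=1$. Hence $\|S\|_F\le1$. Since $\E AA^\top\preceq N_2\Id$, we also have
\[
\ip{A,S}^2\le\|L^\top A\|_F^2=\ip{AA^\top,W}
\le N_2\Tr W+\|(AA^\top-\E AA^\top)^\sharp\|\Tr W^\sharp .
\]
By Lemma~\ref{lem:realign}, the right side is at most $\lambda^2=t^4n^r+O(tn^{k/2}\log n)$ with high
probability. This gives $\val(\bT)\le\tau+\lambda$.

For the rounding, put $\varepsilon=2\lambda/\tau$ and assume $\varepsilon<1$, as otherwise there is nothing to prove.
The point representing $v$ has objective value at least $\tau-\lambda$. So an optimal $S$ satisfies
$v^\top S'v^{\otimes(k-1)}\ge1-\varepsilon$. The top singular value of $S'$ therefore lies in
$[1-\varepsilon,1]$, and the square of the second is at most $2\varepsilon$. It follows that
$1-2\varepsilon\le\|v^\top S'\|^2\le\ip{u,v}^2+2\varepsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we fix a relaxation of size at most $N$ and write $\ell=\log(nN)$. In the next two theorems,
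$c>0$ is a sufficiently small constant depending only on $k$. The input $\bT$ is an instance of
Problem~\ref{prob:tpca} with any fixed unit vector $v$ and any $0\le\tau\le\lambda$.

\begin{theorem}[General version of Theorem~\ref{thm:block3}]\label{thm:block}
If the blocks have order at most $b$, where $b\ge n^r$, then with high probability
\[
\val(\bT)\ge\lambda:=\frac{c\,n^{k/2}}{(n^rb)^{1/4}\,\ell^{k/2+1}}\,.
\]
\end{theorem}

\begin{theorem}[General version of Theorem~\ref{thm:con3}]\label{thm:con}
If there are $m$ constraints, then with high probability
\[
\val(\bT)\ge\lambda:=\frac{c\,n^{(k+1)/4}}{\sqrt{1+m/n^k}\;\ell^{(k+1)/2}}\,.
\]
\end{theorem}

In both cases $\lambda=o(n^{k/2})$. We may assume $\lambda\ge n^{1/4}$, because
$\val(\bT)\ge\max_{\|x\|=1}\bA(x)-\tau\ge\Omega(\sqrt n)-\tau$ with high probability.
We first put the relaxation in a convenient form, and then prove the two theorems in turn.

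\subsection{Restricting to the Cube and Normalizing}

Let $q=\lfloor n/k\rfloor$ and $d=q^k$. For $z=(z_1,\dots,z_k)\in(\{\pm1\}^q)^k$, put
\[
x(z)=(kq)^{-1/2}(z_1,\dots,z_k,0,\dots,0),\qquad w=z_1\otimes\dots\otimes z_k\in\{\pm1\}^d .
\]
We abbreviate $Q(x(z))$ to $Q(z)$ and $\bT(x(z))$ to $\bT(z)$, and we write $\E_z$ for the uniform average.
The coordinates $w_\alpha$, for $\alpha\in[q]^k$, are distinct Fourier characters of degree $k$.

View $\alpha$ as a tuple of $k$ coordinates of $\R^n$, one from each group. Let $\hat T_\alpha$ be
$(k!)^{-1/2}$ times the sum of the entries of $\bT$ at the $k!$ orderings of this tuple.
The function $\bT(z)$ has Fourier degree at most $k$, and
\begin{equation}\label{eq:coef}
\E_z\,w_\alpha\bT(z)=\gamma\,\hat T_\alpha,\qquad \gamma=\sqrt{k!}\,(kq)^{-k/2}=\Theta(d^{-1/2}).
\end{equation}
The map $\bT\mapsto\hat T$ has orthonormal rows. Hence $\hat T=G+h$, where $G\sim\mathcal N(0,\Id_d)$
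depends only on $\bA$, and $\|h\|\le\tau=o(\sqrt d)$.

\begin{lemma}\label{lem:normal}
In proving Theorems~\ref{thm:block} and~\ref{thm:con} using only the points $Q(z)$, we may assume that for some
probability distribution $\nu$ on the cube,
\[
\E_{z\sim\nu}Q(z)=\Id,\qquad \E_zQ(z)\preceq2\,\Id,\qquad \Tr Q(z)\le2N\ \text{ for all }z .
\]
\end{lemma}

\begin{proof}
Work on the span of the ranges of the $Q(z)$, which splits along the blocks. Let $Q_0$ maximize
$\log\det$ over the convex hull of the $Q(z)$. First-order optimality gives $\Tr(Q_0^{-1}Q(z))\le N$ for all $z$.
Let $Q_*=\frac12(Q_0+\E_zQ(z))$, which is an average of the $Q(z)$ under some $\nu$. Conjugate each $Q(z)$ by
$Q_*^{-1/2}$, and conjugate $C(\bT)$ and each $Y_i$ by $Q_*^{1/2}$. The three properties follow.
The size, the block orders, and the number of constraints do not increase. Every feasible point of
the new program gives one of the old program with the same objective value.
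\end{proof}

The random variable $\E_{z\sim\nu}\bA(z)$ is a centered Gaussian of variance at most $1$. Since
$\tau\le\lambda$ and $\lambda\ge n^{1/4}$, with high probability
\begin{equation}\label{eq:base}
|\E_{z\sim\nu}\bT(z)|\le2\lambda .
\end{equation}

Both proofs use the following inequality, proved in Appendix~\ref{app:onesided}. Its first hypothesis
is only a lower bound in the semidefinite order, so it allows a large linear term to be offset by a
positive quadratic term.

\begin{lemma}[One-sided concentration]\label{lem:onesided}
Let $B_\alpha$ and $X_{\alpha\beta}=X_{\beta\alpha}$, for $\alpha,\beta\in[d]$, be symmetric $N\times N$ matrices.
Suppose that for some $a>0$,
\[
\begin{pmatrix}a\,\Id&(B_\beta)_\beta\\(B_\alpha)_\alpha&(X_{\alpha\beta}+a\delta_{\alpha\beta}\Id)_{\alpha,\beta}\end{pmatrix}\succeq0
\qquad\text{and}\qquad
\sum_{\alpha,\beta}X_{\alpha\beta}^2\preceq a^2\,\Id .
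\]
Let $G\sim\mathcal N(0,\Id_d)$ and
$F=\sum_\alpha G_\alpha B_\alpha+\sum_{\alpha,\beta}(G_\alpha G_\beta-\delta_{\alpha\beta})X_{\alpha\beta}$.
Then for all $y\ge0$,
\[
\mathbb P\bigl[\lambda_{\min}(F)\le-8a(1+\log N+y)\bigr]\le e^{-y}.
\]
\end{lemma}

\subsection{Relaxations with Small Blocks}

The block structure enters only through the next lemma. Let $\hat Q_S$ denote the Fourier coefficients of $Q(z)$.

\begin{lemma}\label{lem:level}
For $1\le j\le2k$ we have $\sum_{|S|=j}\hat Q_S^2\preceq O(b\,\ell^j)\,\Id$.
\end{lemma}

\begin{proof}
For unit vectors $u,u'$, the function $f(z)=\ip{u',Q(z)u}$ has $\|f\|_1\le2$ and $\|f\|_\infty\le2N$, by
Lemma~\ref{lem:normal}. Fact~\ref{fact:hyper} and \eqref{eq:interp} with $p=\ell$ give
$\sum_{|S|=j}\ip{u',\hat Q_Su}^2\le O(\ell^j)$. If $u$ is supported in one block, we sum over an orthonormal basis
$u'$ of that block to get $\sum_{|S|=j}\|\hat Q_Su\|^2\le O(b\ell^j)$. This suffices because
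$\sum_{|S|=j}\hat Q_S^2$ is block diagonal.
\end{proof}

Define a $d\times d$ matrix $M(z)$ by
\[
M_{\alpha\beta}(z)=\begin{cases}w_\alpha w_\beta&\text{if $\alpha$ and $\beta$ differ in more than $r$ positions,}\\
0&\text{otherwise.}\end{cases}
\]
Its diagonal vanishes, and its nonzero entries are characters of degree at least $2r+2>k$.

\begin{lemma}\label{lem:M}
We have $M(z)\succeq ww^\top-2^kq^r\,\Id$ for every $z$, and
\[
\sum_{\alpha,\beta}\bigl(\E_zM_{\alpha\beta}(z)Q(z)\bigr)^2\preceq O(q^r\,b\,\ell^{2k})\,\Id .
\]
\end{lemma}

\begin{proof}
For $J\subseteq[k]$, let $H_J$ be the tensor product with factor $z_iz_i^\top-\Id$ in the positions $i\in J$ and
$\Id$ elsewhere. Its $(\alpha,\beta)$ entry is $w_\alpha w_\beta$ if $\alpha$ and $\beta$ differ exactly on $J$, and
zero otherwise. So $ww^\top-M=\sum_{|J|\le r}H_J$, and the first claim follows from $\|H_J\|\le q^{|J|}$.

If $\alpha$ and $\beta$ differ in $j$ positions, then $w_\alpha w_\beta$ is a character of degree $2j$. Each such
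character arises from at most $2^jq^{k-j}$ pairs. For $j>r$ this is at most $2^kq^r$. Now apply Lemma~\ref{lem:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let $a=1/(100\ell)$ and $\varepsilon=c_1(q^rb\,\ell^{2k})^{-1/4}$, where $c_1>0$ is a small constant. Define
\[
\phi(z)=\frac a2\Bigl(\varepsilon\ip{G,w}+\varepsilon^2\,G^\top M(z)G\Bigr),\qquad
\tilde Q=\E_{z\sim\nu}Q(z)+\E_z\,\phi(z)Q(z).
\]
Since $\E_z\phi=0$, the matrix $\tilde Q$ is an affine combination of the $Q(z)$. It therefore satisfies all the
linear constraints.

\emph{Positivity.} We have $\tilde Q=\Id+F$, where $F$ is as in Lemma~\ref{lem:onesided} with
\[
B_\alpha=\frac{a\varepsilon}2\,\E_zw_\alpha Q(z),\qquad X_{\alpha\beta}=\frac{a\varepsilon^2}2\,\E_zM_{\alpha\beta}(z)Q(z).
\]
Because $b\ge q^r$, we have $2^kq^r\varepsilon^2\le1$ for small $c_1$. The first part of Lemma~\ref{lem:M} and
$\E_zQ(z)\preceq2\,\Id$ then show that the block matrix in Lemma~\ref{lem:onesided} dominates
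\[
\frac a2\,\E_z\left[\begin{pmatrix}1\\\varepsilon w\end{pmatrix}\begin{pmatrix}1\\\varepsilon w\end{pmatrix}^{\!\top}\otimes Q(z)\right]\succeq0 .
\]
The second part of Lemma~\ref{lem:M} gives $\sum X_{\alpha\beta}^2\preceq a^2\,\Id$ for small $c_1$.
Take $y=10\log n$. Since $8a(1+\log N+y)\le1$, we get $\tilde Q\succeq0$ with probability at least $1-n^{-10}$.

\emph{Objective value.} The entries of $M(z)$ are orthogonal to $\bT(z)$, since they have degree greater than $k$.
By \eqref{eq:coef},
\[
\ip{C(\bT),\tilde Q}=\E_{z\sim\nu}\bT(z)+\frac{a\varepsilon\gamma}2\ip{G,G+h}.
\]
With high probability \eqref{eq:base} holds and $\ip{G,G+h}\ge d/2$. The objective is then at least
$\Omega(\varepsilon\sqrt d/\ell)-2\lambda$, which is at least $\lambda$ if $c$ is small enough.
\end{proof}

As in the degree-$4$ lower bound of \cite{HSS15}, the solution $\tilde Q$ depends only on the noise.

\subsection{Relaxations with Few Constraints}

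In this subsection $B_\alpha=\E_zw_\alpha Q(z)$. The first lemma is where the parity of $k$ matters: its bound has
$q^{\lfloor k/2\rfloor}$ and not $q^{k/2}$.

\begin{lemma}\label{lem:split}
There is $\kappa=O(q^r\ell^k)$ with the following property. For every $\rho\succeq0$, we can write
$B_\alpha=D_\alpha+D_\alpha^\top$ with $\sum_\alpha\Tr(D_\alpha\rho D_\alpha^\top)\le\kappa\Tr\rho$.
\end{lemma}

The second lemma says that a positive semidefinite quadratic form from a small linear space cannot adapt much
to a Gaussian vector.

\begin{lemma}\label{lem:adapt}
Let $\mathcal U\subseteq\R^d$ be a subspace of dimension at least $3d/4$. Let $\mathcal W$ be a linear space of symmetric
operators on $\mathcal U$, of dimension at most $\bar m$, where $\bar m\ge d$. Then there are a projector $\Pi$ onto a subspace
of $\mathcal U$ of dimension at least $d/2$, and an operator $\Lambda\succeq0$ on $\mathcal U$ with
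$\Tr\Lambda\le5\bar m$, such that the following holds. With probability at least $1-n^{-11}$, the vector $g=\Pi G$ satisfies
\[
g^\top\Xi\,g\le O(\log n)\ip{\Xi,\Lambda}\qquad\text{for all }\Xi\in\mathcal W\text{ with }\Xi\succeq0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We first show that every orthogonal projector $\Pi$ satisfies
\begin{equation}\label{eq:flat}
\sum_\alpha\|\Pi B_\alpha\Pi\|_F^2\le\kappa\rank\Pi .
\end{equation}
Compress all matrices to the range of $\Pi$. This preserves the two upper bounds in Lemma~\ref{lem:normal}.
Let $V=\sum_\alpha B_\alpha^2$, and assume $V\ne0$. Put
\[
\mu=\sqrt{\Tr V/\rank\Pi},\qquad \Lambda=\mu\,\Id+V/\mu,\qquad \tilde B_\alpha=\Lambda^{-1/2}B_\alpha\Lambda^{-1/2}.
\]
Then $\Tr\Lambda=2\sqrt{\Tr V\rank\Pi}$ and
$\sum_\alpha\tilde B_\alpha^2\preceq\mu^{-1}\Lambda^{-1/2}V\Lambda^{-1/2}\preceq\Id$.
So in any flattening of $(\tilde B_\alpha)$, each block row and each block column has norm at most $1$.
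Since $k=2r+1$, a flattening has at most $q^r$ block rows or at most $q^r$ block columns. Its norm is therefore at most $q^{r/2}$.

The function $f(z)=\ip{Q(z),\Lambda}\ge0$ has $\|f\|_1\le2\Tr\Lambda$ and $\|f\|_\infty\le2N\Tr\Lambda$.
By H\"older's inequality with $p=k\ell$, Fact~\ref{fact:nck}, and \eqref{eq:interp},
\[
\Tr V=\E_z\Bigl\langle Q(z),\sum_\alpha w_\alpha B_\alpha\Bigr\rangle
\le\E_z\,f(z)\Bigl\|\sum_\alpha w_\alpha\tilde B_\alpha\Bigr\|
\lesssim\ell^{k/2}q^{r/2}\Tr\Lambda .
\]
Substituting the value of $\Tr\Lambda$ gives \eqref{eq:flat}.

Now work in an eigenbasis of $\rho$, with eigenvalues $\rho_1\ge\rho_2\ge\cdots$. Let $D_\alpha$ be the strictly upper
triangular part of $B_\alpha$ plus half of its diagonal. Let $\Pi_y$ project onto the eigenvectors with $\rho_i>y$. Then
\[
\sum_\alpha\Tr(D_\alpha\rho D_\alpha^\top)\le\sum_{\alpha,i,j}B_\alpha[i,j]^2\min\{\rho_i,\rho_j\}
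=\int_0^\infty\sum_\alpha\|\Pi_yB_\alpha\Pi_y\|_F^2\,dy\le\kappa\Tr\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adapt}]
Let $(K_i)$ be an orthonormal basis of $\mathcal W$. Put $V=\sum_iK_i^2$, so that $\Tr V\le\bar m$, and put $\mu=4\bar m/d\ge4$.
Let $\Pi$ project onto the span of the eigenvectors of $V$ in $\mathcal U$ with eigenvalue at most $\mu$. At most $d/4$
eigenvalues exceed $\mu$, so $\rank\Pi\ge d/2$. Let $\Lambda=\mu\,\Id+V$, which has trace at most $5\bar m$.

For every $\Xi\in\mathcal W$,
\begin{equation}\label{eq:proj}
g^\top\Xi\,g=\ip{\Xi,\Pi}+\ip{\Xi,H},\qquad\text{where } H=\sum_i\ip{K_i,gg^\top-\Pi}\,K_i .
\end{equation}
Write $K_i'=\Pi K_i\Pi$ and $\tilde K_i=\Lambda^{-1/2}K_i\Lambda^{-1/2}$. Then
$\sum_i(K_i')^2\preceq\mu\,\Id$ and $\sum_i\tilde K_i^2\preceq\mu^{-1}\Id$. Moreover,
\[
\Lambda^{-1/2}H\Lambda^{-1/2}=\sum_{\alpha,\beta}(G_\alpha G_\beta-\delta_{\alpha\beta})X_{\alpha\beta},\qquad
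X_{\alpha\beta}=\sum_iK_i'[\alpha,\beta]\,\tilde K_i .
\]
The block matrix $(X_{\alpha\beta})$ equals $\sum_i(K_i'\otimes\Id)(\Id\otimes\tilde K_i)$. By Cauchy--Schwarz its norm is at most
$\mu^{1/2}\mu^{-1/2}=1$. The Gram matrix of the $K_i'$ is at most the identity, so
\[
\sum_{\alpha,\beta}X_{\alpha\beta}^2=\sum_{i,j}\ip{K_i',K_j'}\tilde K_i\tilde K_j\preceq\sum_i\tilde K_i^2\preceq\Id .
\]
Apply Lemma~\ref{lem:onesided} to the coefficients $-X_{\alpha\beta}$, with no linear term and with $a=1$.
It gives $H\preceq O(\log n)\Lambda$ with probability at least $1-n^{-11}$. Since $\Pi\preceq\Lambda$, the claim follows
from \eqref{eq:proj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
Let $\mathcal G$ be the event that the normalized program has value at most $\lambda$ and that \eqref{eq:base} holds.
We assume $\mathbb P[\mathcal G]\ge n^{-10}$ and derive a contradiction.

\emph{Certificates.} The point $Q=\Id$ is strictly feasible, so strong duality holds and the dual optimum is attained.
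On $\mathcal G$ there is therefore a vector $y$ with
\[
P=\sum_iy_iY_i-C(\bT)\succeq0,\qquad \sum_iy_ic_i\le\lambda .
\]
We take the $y$ of least norm, which is a measurable function of $\bT$. All these matrices $P$ lie in one linear space
$\mathcal V$ of dimension at most $\bar m=m+n^k$. We have $\ip{P,Q(z)}=\sum_iy_ic_i-\bT(z)$. Averaging this identity
under $\nu$, and then against $w_\alpha$, gives
\begin{equation}\label{eq:P}
\Tr P\le3\lambda,\qquad \ip{P,B_\alpha}=-\gamma\,\hat T_\alpha .
\end{equation}

\emph{A quadratic form for each certificate.} Let $\rho=\E[P\mid\mathcal G]$, and take $D_\alpha$ from Lemma~\ref{lem:split}.
For a symmetric matrix $Y$, let $\Xi(Y)$ be the symmetric $d\times d$ matrix with entries $\Tr(D_\alpha YD_\beta^\top)$.
It is linear in $Y$, and it is positive semidefinite when $Y$ is. Since $\Tr\Xi(\rho)\le3\lambda\kappa$, the eigenvectors of
$\Xi(\rho)$ with eigenvalue at most $12\lambda\kappa/d$ span a subspace $\mathcal U$ of dimension at least $3d/4$.
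Let $\mathcal W$ consist of the compressions to $\mathcal U$ of the matrices $\Xi(Y)$ with $Y\in\mathcal V$.
Take $\Pi$, $\Lambda$, and $g$ from Lemma~\ref{lem:adapt}, and extend $\Lambda$ by zero outside $\mathcal U$.

The objects $\rho$, $D_\alpha$, $\Pi$, and $\Lambda$ are deterministic. So the conclusion of Lemma~\ref{lem:adapt} and the bound
$\|g\|^2\ge d/4$ both hold except with probability $2n^{-11}$. In particular, they hold with probability at least $1/2$
conditioned on $\mathcal G$.

\emph{Comparing two estimates.} Suppose that these two bounds and $\mathcal G$ hold. Then
$\ip{g,\hat T}\ge\|g\|^2-\tau\|g\|\ge d/5$. Write $D=\sum_\alpha g_\alpha D_\alpha$. By \eqref{eq:P} and Cauchy--Schwarz,
\[
\frac{\gamma d}5\le\gamma\ip{g,\hat T}=-2\Tr(DP)\le2\sqrt{\Tr P}\sqrt{\Tr(DPD^\top)}\le2\sqrt{3\lambda\cdot g^\top\Xi(P)\,g}\,.
\]
Hence $d/\lambda\lesssim g^\top\Xi(P)g\lesssim\log n\cdot\ip{\Xi(P),\Lambda}$. The last quantity is nonnegative on all of
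$\mathcal G$. Taking its expectation conditioned on $\mathcal G$ gives
\[
\frac d\lambda\lesssim\log n\cdot\ip{\Xi(\rho),\Lambda}\le\log n\cdot\frac{12\lambda\kappa}d\cdot5\bar m .
\]
Therefore
\[
\lambda^2\gtrsim\frac{d^2}{q^r\,\bar m\,\ell^{k+1}}\gtrsim\frac{n^{(k+1)/2}}{(1+m/n^k)\,\ell^{k+1}}\,,
\]
with implied constants independent of $c$. This is a contradiction for small $c$.
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:main3}]
Recall that $N=n^{r+1}/\eta$. A relaxation of size at most $N$ has blocks of order at most $N$, so Theorem~\ref{thm:block} gives
\[
\val(\bA)\gtrsim n^{k/4}\eta^{1/4}/\log^{k/2+1}n .
\]
After redundant constraints are deleted we have $m\le N^2$, and also $n^k\le N^2$. So Theorem~\ref{thm:con} gives
\[
\val(\bA)\gtrsim\frac{n^{(k+1)/4}\,n^{k/2}}{N\log^{(k+1)/2}n}=\frac{n^{(k-1)/4}\,\eta}{\log^{(k+1)/2}n}\,.
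\]
This proves part 1. For part 2, apply Theorem~\ref{thm:upper} with $t=\lceil4\sqrt\eta\,\rceil$. Since
$1\le\eta\le\sqrt n/64$, we have $t\le5\sqrt\eta\le n^{1/4}$. The size is at most $N$, and $\lambda=O(\Phi\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Consider the image of $\{Q\succeq0:\Tr Q=1\}$ under the adjoint of $C$. It is compact and convex, and its support function is
$\lambda_{\max}(C(\cdot))$. By the hypothesis and the separating hyperplane theorem, it contains $x^{\otimes3}$ for every unit $x$.
So $\lambda_{\max}(C(\bT))$ is the value of a relaxation with $m=1$, and Theorem~\ref{thm:con} applies.
\end{proof}

\begin{remark}[Symmetric noise]
All results also hold when $\bA$ is replaced by its average over the $k!$ permutations of its modes.
The lower bounds use the distribution of the input only through the polynomial $\bT(x)$, which does not change.
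For the upper bound, apply the estimate on $\ip{A,S}$ to each permuted copy.
\end{remark}

\section{Conclusion}

\subsection*{Open Problems}

Suppose that only the number $m$ of constraints is counted, and the size may be any polynomial. For $k=3$,
Theorem~\ref{thm:upper} shows that Theorem~\ref{thm:con3} is tight up to logarithms for $m\le n^{10/3}$.
For the bound $\tilde O(n^{3/4})$, we show that $\tilde\Omega(n^{7/2})$ constraints are necessary, while $O(n^4)$ suffice.
We do not know the right exponent.

A second question is whether $\tilde O(n^{3/4})$ can be certified in nearly linear time. By Theorem~\ref{thm:main3},
an algorithm that does so through a semidefinite relaxation cannot afford to store its matrix variable as a dense array.

\appendix
\section{Concentration Bounds}

\subsection{Concentration for the Reshaped Relaxation}\label{app:realign}

\begin{proof}[Proof of Lemma~\ref{lem:realign}]
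Let $A'$ be an independent copy of $A$. Then $A_1=(A+A')/\sqrt2$ and $A_2=(A-A')/\sqrt2$ are again independent copies, and
$AA^\top-A'A'^\top=A_1A_2^\top+A_2A_1^\top$. By Jensen's inequality, the $L_p$ norm of
$\|(AA^\top-\E AA^\top)^\sharp\|$ is at most twice that of $\|(A_1A_2^\top)^\sharp\|$. The entries of the latter matrix are
\[
(A_1A_2^\top)^\sharp[(i,i',e),(j,j',e')]=\sum_{l\in[N_2]}A_1[(i,j,e),l]\;A_2[(i',j',e'),l].
\]
We apply Fact~\ref{fact:nck} with the two Gaussian vectors $A_1$ and $A_2$. Padding only deletes rows and columns of the
flattenings, so we may ignore it.

Each of the four flattenings is a $0/1$ matrix with a single $1$ for each tuple $(i,j,e,i',j',e',l)$. Fixing the indices that
occur in both the row label and the column label leaves an all-ones block. Different blocks use disjoint rows and disjoint
columns. The blocks have the following shapes.
\[
\begin{array}{l|cccc}
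\text{assigned to the rows} & A_1\text{ and }A_2 & \text{neither} & A_1\text{ only} & A_2\text{ only}\\ \hline
\text{shape} & N_1N_2\times1 & 1\times N_1N_2 & sn^{r-1}\times sn^{r-1} & s\times s
\end{array}
\]
Since $N_1N_2\le4n^k$ and $s\le n$, every flattening has norm at most $2n^{k/2}$. Take $p$ to be a large constant multiple of
$\log n$ and apply Markov's inequality.
\end{proof}

\subsection{One-Sided Concentration for Quadratic Matrix Polynomials}\label{app:onesided}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
Let $F_1$ and $F_2$ be the linear and quadratic sums in $F$. For $0\le\theta\le1/(8a)$, put
\[
u=e^{-\theta F/2},\qquad Z(\theta)=\E\|u\|_F^2=\E\Tr e^{-\theta F},\qquad \mathcal E=\E\sum_\alpha\|\partial_\alpha u\|_F^2,
\]
where $\partial_\alpha=\partial/\partial G_\alpha$. We will show that $Z(1/(8a))\le eN$. The lemma then follows from Markov's inequality.

The lower right block of the hypothesis gives $\sum G_\alpha G_\beta X_{\alpha\beta}\succeq-a\|G\|^2\Id$.
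So $u$ and each of its derivatives have squared norm at most $\exp(\|G\|^2/8+K(1+\|G\|))$, for some $K$ independent of $G$.
This justifies the differentiations and integrations by parts below.

\emph{Step 1: a bound on quadratic forms.} We claim that for $j\in\{1,2\}$,
\begin{equation}\label{eq:form}
-\E\ip{u,(F_1+jF_2)u}\le5aZ+8a\mathcal E .
\end{equation}
Gaussian integration by parts gives
\[
\E\ip{u,(F_1+jF_2)u}
=\E\Bigl[2\sum_\alpha\ip{u,B_\alpha\partial_\alpha u}+2j\sum_{\alpha,\beta}\ip{\partial_\alpha u,X_{\alpha\beta}\partial_\beta u}\Bigr]
+2j\,\E\sum_{\alpha,\beta}\ip{X_{\alpha\beta}u,\partial_\alpha\partial_\beta u}.
\]
Evaluate the block matrix of the hypothesis on $(u,(2j\,\partial_\alpha u)_\alpha)$ and divide by $2j$. This shows that the first
expectation on the right is at least $-aZ/(2j)-2ja\mathcal E$.

For the last term, expand $u=\sum_{i\ge0}u_i$ by Hermite degree and write $\omega_i^2=\E\|u_i\|_F^2$. Then $Z=\sum_i\omega_i^2$ and
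$\mathcal E=\sum_ii\,\omega_i^2$. The function $\partial_\alpha\partial_\beta u_i$ has pure degree $i-2$, and
$\sum_{\alpha,\beta}\E\|\partial_\alpha\partial_\beta u_i\|_F^2=i(i-1)\omega_i^2$. By orthogonality, Cauchy--Schwarz, and
$\sum X_{\alpha\beta}^2\preceq a^2\Id$,
\[
\Bigl|\E\sum_{\alpha,\beta}\ip{X_{\alpha\beta}u,\partial_\alpha\partial_\beta u}\Bigr|
\le\sum_{i\ge2}a\,\omega_{i-2}\cdot i\,\omega_i
\le a\sum_{i\ge2}\frac i2(\omega_{i-2}^2+\omega_i^2)\le a(Z+\mathcal E).
\]
Adding the two estimates proves \eqref{eq:form}.

\emph{Step 2: a bound on the gradient.} Fix $G$ and work in an eigenbasis of $F$, with eigenvalues $\mu_i$.
For a smooth function $\psi$, the $(i,i')$ entry of $\partial_\alpha\psi(F)$ is $(\partial_\alpha F)[i,i']$ times the average of
$\psi'$ over the interval between $\mu_i$ and $\mu_{i'}$. The square of the average of $\frac\theta2e^{-\theta\mu/2}$ is at most
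$\frac\theta4$ times the average of $\theta e^{-\theta\mu}$. Therefore
\[
\|\partial_\alpha u\|_F^2\le-\frac\theta4\ip{\partial_\alpha e^{-\theta F},\partial_\alpha F}.
\]
We sum over $\alpha$, take expectations, and integrate by parts. Since
$\sum_\alpha(G_\alpha\partial_\alpha-\partial_\alpha^2)F=F_1+2F_2$, inequality \eqref{eq:form} with $j=2$ gives
\[
\mathcal E\le-\frac\theta4\,\E\ip{u,(F_1+2F_2)u}\le\frac5{32}Z+\frac14\mathcal E .
\]
Hence $\mathcal E\le Z/4$.

\emph{Step 3: integrating in $\theta$.} By \eqref{eq:form} with $j=1$,
\[
Z'(\theta)=-\E\ip{u,Fu}\le5aZ+8a\mathcal E\le7a\,Z(\theta).
\]
Since $Z(0)=N$, we conclude that $Z(1/(8a))\le e^{7/8}N\le eN$.
\end{proof}

\end{document}
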